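\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{^\top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\kap}{\widehat{\boldsymbol{\kappa}}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\hSig}{\widehat{\boldsymbol{\Sigma}}}

\title{A Short Proof of the Error Bounds for\\ Sparse Additive Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
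\noindent{\it Abstract:}
Zhao, Shi, Qi and Wang established finite-sample error bounds for a group Dantzig estimator of a sparse additive Q-function. The bounds are logarithmic in the state dimension and apply even to a single long trajectory. We give a short and elementary proof.

The only concentration inequality we use concerns bounded random vectors centered at a lagged conditional mean, and we prove it in a few lines by convexity. It controls both the Bellman score and the Bellman matrix. The proof needs no coupling, truncation or matrix concentration inequality, and it treats short and long trajectories together.

The argument also weakens the sample size requirement of the original proof by more than a factor of the spline dimension. The guarantees for value estimation and feature screening follow directly.\\

\noindent{\it Key words and phrases:}
Dantzig selector, Martingale, Mixing, Off-policy evaluation, Sparsity.
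\end{quotation}

\section{INTRODUCTION}

Off-policy evaluation asks for the value of one policy when the data were collected under another. When the data consist of a few long trajectories with many state variables, the analysis has to handle temporal dependence and high dimension at the same time.

Two lines of work address these difficulties. For high dimension, the Dantzig selector \citep{candes,bickel} was extended to groups by \citet{liu}, and to temporal-difference learning with independent samples by \citet{geist}. For dependence, a common approach replaces a mixing sequence by independent blocks \citep{berbee,yu,chen}. It was applied to policy evaluation by \citet{tagorti} and \citet{shi}, among others.

\citet{zhao} combined the two lines. They observe $n$ trajectories of length $T$ with a $d$-dimensional state, assume that the Q-function is additive in $d_0$ unknown coordinates, and expand each component in $L$ B-splines. Their main theorem bounds the $\ell_2$ and $\ell_1$ errors of a group Dantzig estimator by multiples of
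\[
\sqrt{d_0L}\,\frac{\log(nT\vee d)}{\sqrt{nT}}
\qquad\text{and}\qquad
d_0L\,\frac{\log(nT\vee d)}{\sqrt{nT}} .
\]
Their proof, the only one we know of, controls the Bellman score by the matrix Freedman inequality. Most of the work concerns the empirical Bellman matrix, for which bounded and diverging $T$ are treated separately. For diverging $T$, each entry is split into two martingales and a function of the state. The last part is handled by Berbee's coupling on odd and even blocks. The trajectory totals are then truncated and concentrated a second time. A further argument, using the matrix Bernstein and matrix Azuma inequalities, covers less smooth components when $d$ is fixed.

In this work, we replace all of these steps by two applications of one elementary lemma. Two choices make this possible. First, we list all $nT$ transitions in one sequence and center each term at its conditional mean given the data up to $\tau$ positions earlier. Near the start of a trajectory, this is exactly the unconditional mean. Elsewhere it is close to that mean, and a single scalar bounds the discrepancy for the whole matrix. Thus no case distinction on $T$ and no second stage over trajectories are needed. Second, we regard each $L\times L$ block of the matrix as a Euclidean vector. One transition contributes a block of rank one, whose Frobenius norm obeys the same bound $2L$ as a single entry. This saves a factor of $L$ and removes the need for a separate fixed-$d$ argument.

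The devices behind the lemma are known. Splitting a dependent sum into interleaved martingales and a total variation remainder is taken from \citet{duchi} and \citet{agarwal}; see also \citet{abeles}. The use of the hyperbolic cosine of the norm follows \citet{pinelis}, and the one-step convexity bound appears, for a wider class of functions, in Lemma~6 of \citet{juskevicius}. Our final deterministic step is the same as in \citet{zhao}, with blocks in place of entries. It is the standard cone argument \citep{candes,bickel} with a perturbation of the restricted eigenvalue \citep{vandegeer}. Our contribution is the short route to the theorem that these ideas give together. The only results we quote without proof are textbook facts about B-splines and the Bellman equation.

Section~\ref{sec:prelim} describes the data, and Section~\ref{sec:model} the model and estimator. Section~\ref{sec:bounds} states the results and compares their conditions with the original ones. The appendices contain the proofs.

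\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Off-policy Evaluation}

We observe $n$ independent and identically distributed trajectories
\[
\{(X_{i,t},A_{i,t},R_{i,t},X_{i,t+1}):0\le t\le T-1\},\qquad 1\le i\le n,
\]
with states in $[0,1]^d$, actions in $\{0,1\}$ and rewards satisfying $|R_{i,t}|\le c_r$. Let $\mathcal H_{i,t}$ be generated by $X_{i,t}$ and the earlier states, actions and rewards of trajectory $i$. Given $\mathcal H_{i,t}$, the action is drawn from the behavior policy $b(\cdot\mid X_{i,t})$. Given $\mathcal H_{i,t}$ and $A_{i,t}$, the next state has law $p(\cdot\mid X_{i,t},A_{i,t})$ and the reward has mean $r(X_{i,t},A_{i,t})$. These last two properties are the Markov assumption (MA) and the conditional mean independence assumption (CMIA).

Fix a stationary target policy $\pi$ and a discount factor $\gamma\in[0,1)$. Let $Q^\pi(x,a)$ be the expected discounted sum of rewards when action $a$ is taken in state $x$ and $\pi$ is followed afterwards. Let $V^\pi(x)=\sum_a\pi(a\mid x)Q^\pi(x,a)$. Both functions are bounded by $c_r/(1-\gamma)$, and they satisfy the Bellman equation
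\begin{equation}\label{eq:bellman}
Q^\pi(x,a)=r(x,a)+\gamma\int V^\pi(x')\,p(dx'\mid x,a).
\end{equation}

\subsection{Notation}

Put $N=nT$ and $M=N\vee d$, and assume $M\ge3$. We number the transitions by $j=(i-1)T+t+1$ and write the $j$th one as $(X_j,A_j,R_j,X_j')$. Let $\F_j$ be generated by the first $j$ transitions, with $\F_j$ trivial for $j\le0$. The Frobenius norm is denoted by $\|\cdot\|_F$. Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on $c_r$, $\gamma$ and the constants in the assumptions, but not on $n,T,d,d_0$ or $L$.

\section{SPARSE ADDITIVE MODELING AND ESTIMATION}\label{sec:model}

The model and estimator in this section are those of \citet{zhao}.

\subsection{The Model and Its Spline Approximation}

\begin{assumption}[Sparse additive Q-function]\label{a:sparse}
There are sets $S_0,S_1\subseteq\{1,\dots,d\}$, whose union $\mathcal K$ has $d_0\ge1$ elements, such that
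\[
Q^\pi(x,a)=\alpha_a^*+\sum_{s\in S_a}q_{s,a}(x_s),\qquad a\in\{0,1\}.
\]
Each component has mean zero under a reference distribution $\mathbb G$ on $[0,1]^d$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
For constants $\nu\ge2$ and $c>0$, and with $m=\lfloor\nu\rfloor$, every component satisfies $|q^{(m)}_{s,a}(z)-q^{(m)}_{s,a}(z')|\le c|z-z'|^{\nu-m}$ for $z\neq z'$.
\end{assumption}

Set $q_{s,a}=0$ for $s\notin S_a$. Let $\Phi_s$ be the vector of $L\ge m$ B-splines of order $m$ on equally spaced knots, multiplied by $\sqrt L$. We also allow its centered version, which has $L-1$ entries (see Remark~\ref{r:center}). Appendix~\ref{app:spline} shows that in either case there are vectors $\bbeta^*_{s,a}$, equal to zero for $s\notin S_a$, such that
\begin{equation}\label{eq:basis}
\sup_z\|\Phi_s(z)\|_2\le\sqrt L,
\qquad
\sup_z|q_{s,a}(z)-\Phi_s(z)\T\bbeta^*_{s,a}|\lesssim L^{-m}.
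\end{equation}

\subsection{Regularized Estimation}

Collect the coefficients in a vector $\bth$ with groups $\bth_{G_0}=(\alpha_0,\alpha_1)\T$ and $\bth_{G_{s+ad}}=\bbeta_{s,a}$. Define $\bth^*$ in the same way, and write $\|\bth\|_{2,1}=\sum_{k=0}^{2d}\|\bth_{G_k}\|_2$. The feature vector $\bxi(x,a')$ has groups
\[
\bxi_{G_0}(x,a')=\big(\mathbb I(a'=0),\mathbb I(a'=1)\big)\T,
\qquad
\bxi_{G_{s+ad}}(x,a')=\Phi_s(x_s)\,\mathbb I(a'=a).
\]
Let $\bU(x)=\sum_a\pi(a\mid x)\bxi(x,a)$. Put $w_0=1$ and $w_k=\sqrt L$ for $k\ge1$. By \eqref{eq:basis}, uniformly in the state and action,
\begin{equation}\label{eq:features}
\|\bxi_{G_k}\|_2,\ \|\bU_{G_k}\|_2\le w_k,
\qquad
|Q^\pi-\bxi\T\bth^*|,\ |V^\pi-\bU\T\bth^*|\lesssim d_0L^{-m}.
\end{equation}

Write $\bxi_j=\bxi(X_j,A_j)$ and $\bU_j'=\bU(X_j')$. The estimator $\widehat\bth$ is any minimizer of $\sum_{k=1}^{2d}\|\bth_{G_k}\|_2$ subject to
\begin{equation}\label{eq:dantzig}
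\bigg\|\frac1N\sum_{j=1}^N\bxi_{G_k,j}\big\{R_j-(\bxi_j-\gamma\bU_j')\T\bth\big\}\bigg\|_2\le\frac{w_k\lambda}{\sqrt L},
\qquad 0\le k\le2d.
\end{equation}
The intercepts are not penalized. The empirical Bellman matrix and its mean are
\[
\hSig=\frac1N\sum_{j=1}^N\bxi_j(\bxi_j-\gamma\bU_j')\T,\qquad \Sig=\E\hSig .
\]
When the feasible set is nonempty, it is the sum of a compact set and the kernel of $\hSig$. Its projection on the penalized coordinates is then closed, so a minimizer exists.

\section{FINITE-SAMPLE ERROR BOUNDS}\label{sec:bounds}

\subsection{Technical Conditions}

Let $S=S_0\cup(d+S_1)$ index the active groups, and define the cone
\[
\mathbb C=\bigg\{\delta:\sum_{k\notin S\cup\{0\}}\|\delta_{G_k}\|_2\le\sum_{k\in S}\|\delta_{G_k}\|_2\bigg\}.
\]
Let $\bu_j=\E(\bU_j'\mid X_j,A_j)$ and $\Lambda=\sum_{j=1}^{T}\E(\bxi_j\bxi_j\T-\gamma^2\bu_j\bu_j\T)$.

\begin{assumption}[Restricted eigenvalue]\label{a:re}
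For some $\bar c>0$, we have $\delta\T\Lambda\delta\ge\bar c\,T\|\delta\|_2^2$ for all $\delta\in\mathbb C$.
\end{assumption}

\begin{assumption}[Exponential $\beta$-mixing]\label{a:mix}
There are $C_\beta>0$ and $\rho\in(0,1)$ such that, for all $t\ge0$ and $l\ge1$,
\[
\E\sup_{\mathcal B}\big|P(X_{1,t+l}\in\mathcal B\mid X_{1,t})-P(X_{1,t+l}\in\mathcal B)\big|\le C_\beta\rho^{l}.
\]
\end{assumption}

The chain need not be stationary or uniformly ergodic.

\begin{remark}[Centering the basis]\label{r:center}
\citet{zhao} use uncentered B-splines together with intercepts. Since B-splines sum to one, a constant can be moved from an active group to its intercept. This gives a nonzero $\delta\in\mathbb C$ with $\delta\T\bxi\equiv0$, so Assumption~\ref{a:re} can hold only after this redundancy is removed. Centering removes it. Our proof uses only \eqref{eq:basis} and reads the same for both bases.

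With the centered basis the assumptions can be met. For example, let the states be independent and uniform, let $\mathbb G$ be uniform, and let $b=\pi=1/2$. Then $\bu_j=\E\bxi_j$, so $\delta\T\Lambda\delta\ge T(1-\gamma^2)\E(\delta\T\bxi_1)^2$. This is at least a constant times $T\|\delta\|_2^2$, by orthogonality of the groups and the $L_2$ stability of B-splines.
\end{remark}

\subsection{Error Bound for the Estimated Coefficients}

Let $\kap=\widehat\bth-\bth^*$. Part (ii) below is the main theorem of \citet[Section~4.2]{zhao}.

\begin{theorem}\label{t:coef}
Under Assumptions~\ref{a:sparse}--\ref{a:mix}, there are constants $c_0,c_1>0$ such that the following statements hold whenever
\begin{equation}\label{eq:growth}
d_0L\frac{\log M}{\sqrt N}\le c_0 .
\end{equation}
\begin{itemize}
\item[(i)] Suppose that
\begin{equation}\label{eq:lambda}
\lambda\ge c_1\sqrt L\,\bigg(\sqrt{\frac{\log M}{N}}+d_0L^{-m}\bigg).
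\end{equation}
Then, with probability at least $1-1/M$, the constraints \eqref{eq:dantzig} are feasible and every minimizer satisfies
\[
\|\kap\|_2\le\frac{28\sqrt{d_0}\,\lambda}{\bar c},
\qquad
\frac{\|\kap\|_1}{\sqrt L}\le\|\kap\|_{2,1}\le\frac{96\,d_0\lambda}{\bar c}.
\]
\item[(ii)] In particular, let $L\asymp N^{1/(2m-1)}$, $d_0\lesssim\sqrt L\log M$ and $\lambda=c_2\sqrt L\log M/\sqrt N$ for a sufficiently large constant $c_2$. Then, with probability at least $1-\exp\{-\log(nT\vee d)\}$,
\[
\|\kap\|_1\lesssim d_0L\frac{\log(nT\vee d)}{\sqrt{nT}},
\qquad
\|\kap\|_2\lesssim\sqrt{d_0L}\,\frac{\log(nT\vee d)}{\sqrt{nT}} .
\]
\end{itemize}
\end{theorem}

\begin{remark}[Comparison of growth conditions]
The growth conditions of \citet{zhao} appear outside their theorem statement. Their Section~3.3 and feasibility lemma assume $d_0=o(\sqrt L)$, and the proof in their Appendix~D.1 needs
\[
d_0L^2\frac{(\log M)^{3/2}}{\sqrt N}
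\]
to be below a small constant. Both of our conditions are weaker, and \eqref{eq:growth} asks only that the $\ell_1$ bound itself be small. For $m=3$ and fixed $d_0$, it allows $\log d$ of order $N^{3/10}$ in place of $N^{1/15}$. It also covers $m=2$ with growing $d$, a smoothness level that they treat only for fixed $d$.

Some restriction on $d$ is necessary. Take the example in Remark~\ref{r:center} with $\gamma=0$ and reward $x_1-1/2$. With probability $2^{-N}$, action $1$ is never taken, and then $\alpha_1$ does not enter the optimization problem. Hence no bound for all minimizers can hold with probability $1-d^{-c}$ once $d^{c}>2^N$.
\end{remark}

\begin{remark}[Many trajectories]\label{r:nomix}
Theorem~\ref{t:coef} remains true without Assumption~\ref{a:mix} if \eqref{eq:growth} is replaced by $d_0L\sqrt{(\log M)/n}\le c_0$. The proof is the same, with the lag $\tau=T$ in Lemma~\ref{l:event}.
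\end{remark}

\subsection{Error Bound for the Value Function}

The value function is estimated by $\widehat V^\pi(x)=\bU(x)\T\widehat\bth$.

\begin{theorem}\label{t:value}
In the setting of Theorem~\ref{t:coef}(ii), and on the same event,
\[
\sup_x|\widehat V^\pi(x)-V^\pi(x)|\lesssim d_0L\frac{\log M}{\sqrt N}.
\]
If the marginal densities of $\mathbb G$ are bounded by a constant, then also
\[
\E_{x\sim\mathbb G}|\widehat V^\pi(x)-V^\pi(x)|\lesssim d_0\sqrt L\frac{\log M}{\sqrt N}.
\]
\end{theorem}

This contains the theorem in Section~4.3 of \citet{zhao}, whose second bound is stated for deterministic $\pi$.

\subsection{Feature Screening}

For a threshold $h\ge0$, let $\widehat{\mathcal K}=\{s:\max_a\|\widehat\bbeta_{s,a}\|_2>h\}$. The next result recovers the guarantee in Section~4.4 of \citet{zhao}.

\begin{theorem}\label{t:screen}
In the setting of Theorem~\ref{t:coef}(ii), suppose that $\max_a\E_{x\sim\mathbb G}\,q_{s,a}^2(x_s)\ge v>0$ for all $s\in\mathcal K$, and that $c_0$ is sufficiently small in terms of $v$ and $c_2$. If $h\le\sqrt{v/(8L)}$, then $P(\mathcal K\subseteq\widehat{\mathcal K})\ge1-1/M$.
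\end{theorem}

\appendix

\section{Properties of the Spline Basis}\label{app:spline}

Let $\bpsi=(\psi_1,\dots,\psi_L)\T$ be the B-splines of order $m$ on equally spaced knots in $[0,1]$. We use the following standard facts \citep[Chapters~4 and~6]{schumaker}. The $\psi_l$ are nonnegative, sum to one, and have supports of length $\lesssim1/L$. Every $f$ with a bounded $m$th derivative is within $C_mL^{-m}\|f^{(m)}\|_\infty$ of their span in the supremum norm.

Let $\Phi_s=\sqrt L\,\bpsi$. The first bound in \eqref{eq:basis} follows from $\|\bpsi\|_2\le\|\bpsi\|_1=1$. For the second, note that $q_{s,a}$ has oscillation at most $2c_r/(1-\gamma)$. The mean value theorem for $m$th differences therefore bounds $q^{(m)}_{s,a}$ at one point, and Assumption~\ref{a:smooth} bounds it everywhere. For Theorem~\ref{t:value} we also record that, by Jensen's inequality,
\begin{equation}\label{eq:gram}
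\int_0^1\{\Phi_s(z)\T\delta\}^2dz\le L\sum_l\delta_l^2\int_0^1\psi_l(z)\,dz\lesssim\|\delta\|_2^2 .
\end{equation}

The centered basis is $\Phi_s=\sqrt L\,O_s\T\bpsi$, where the columns of $O_s$ are an orthonormal basis of the orthogonal complement of $\E_{x\sim\mathbb G}\bpsi(x_s)$. It spans the splines with mean zero, and it inherits the norm bound in \eqref{eq:basis} and the final bound in \eqref{eq:gram}. Since $q_{s,a}$ has mean zero, subtracting the mean from an approximating spline at most doubles the error. So \eqref{eq:basis} holds for this basis as well.

\section{Technical Lemmas}

\begin{lemma}\label{l:lag}
Let $Y_1,\dots,Y_N$ be random vectors in a Euclidean space, where $Y_j$ is $\F_j$-measurable and $\|Y_j\|\le B$. For every integer $1\le\tau\le N$ and every $y>0$,
\[
P\bigg(\bigg\|\frac1N\sum_{j=1}^N\{Y_j-\E(Y_j\mid\F_{j-\tau})\}\bigg\|>4B\sqrt{\frac{\tau y}{N}}\bigg)\le2e^{-y}.
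\]
\end{lemma}

\begin{proof}
Put $\sigma=\sqrt{\tau y/N}$. For vectors $x,z$ with $\|z\|\le\sigma$, let $\omega=\langle x,z\rangle/(\sigma\|x\|)\in[-1,1]$, with $\omega=0$ if $x=0$. Then
\[
\|x+z\|^2\le\frac{1+\omega}{2}(\|x\|+\sigma)^2+\frac{1-\omega}{2}(\|x\|-\sigma)^2 .
\]
The function $t\mapsto\cosh\sqrt t=\sum_k t^k/(2k)!$ is increasing and convex on $[0,\infty)$, so
\begin{equation}\label{eq:chord}
\cosh\|x+z\|\le\cosh\|x\|\cosh\sigma+\omega\sinh\|x\|\sinh\sigma .
\end{equation}

Let $Z_j=\sigma\{Y_j-\E(Y_j\mid\F_{j-\tau})\}/(2B)$, so that $\|Z_j\|\le\sigma$. For $1\le l\le\tau$, let $W_l$ be the sum of the $Z_j$ with $j\equiv l\pmod\tau$. It has at most $2N/\tau$ terms, and each has mean zero given the earlier ones. Apply \eqref{eq:chord} as the terms are added one at a time. Since $\omega$ is linear in $z$, the last term has mean zero at every step. Hence
\[
\E\cosh\|W_l\|\le(\cosh\sigma)^{2N/\tau}\le e^{\sigma^2N/\tau}=e^y .
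\]
By convexity, $W=\tau^{-1}\sum_lW_l=\tau^{-1}\sum_jZ_j$ also satisfies $\E\cosh\|W\|\le e^y$. The event in the lemma is $\{\|W\|>2y\}$, and its probability is at most $e^y/\cosh(2y)\le2e^{-y}$.
\end{proof}

\begin{lemma}\label{l:event}
Suppose that Assumptions~\ref{a:sparse}, \ref{a:smooth} and \ref{a:mix} hold, and that $\lambda$ satisfies \eqref{eq:lambda} with $c_1$ sufficiently large. With probability at least $1-1/M$, the vector $\bth^*$ satisfies \eqref{eq:dantzig} and
\[
\eta:=\max_{0\le k,l\le2d}\big\|(\hSig-\Sig)_{G_k,G_l}\big\|_F\lesssim L\frac{\log M}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{l:lag} with $y=7\log M$.

\emph{The score.} Let $\varepsilon_j=R_j+\gamma V^\pi(X_j')-Q^\pi(X_j,A_j)$. Then $|\varepsilon_j|\le2c_r/(1-\gamma)$. By \eqref{eq:bellman}, MA, CMIA and the independence of the trajectories, $\E(\varepsilon_j\mid\F_{j-1},X_j,A_j)=0$. Lemma~\ref{l:lag} with $\tau=1$ and $Y_j=\bxi_{G_k,j}\varepsilon_j$ thus gives
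\[
\bigg\|\frac1N\sum_j\bxi_{G_k,j}\varepsilon_j\bigg\|_2\lesssim w_k\sqrt{\frac{\log M}{N}}
\]
except with probability $2M^{-7}$. At $\bth=\bth^*$, the term in braces in \eqref{eq:dantzig} differs from $\varepsilon_j$ by $O(d_0L^{-m})$, by \eqref{eq:features}. So \eqref{eq:lambda} ensures that $\bth^*$ satisfies the $k$th constraint.

\emph{The matrix.} Let $\tau_0$ be the least positive integer with $C_\beta\rho^{\tau_0}\le M^{-3}$, and take $\tau=\min(T,\tau_0+1)\lesssim\log M$. Define
\[
\Delta_j=\sup_{\mathcal B}\big|P(X_j\in\mathcal B\mid\F_{j-\tau})-P(X_j\in\mathcal B)\big| .
\]
Let $j$ correspond to $(i,t)$. If $t<\tau$, then $\F_{j-\tau}$ involves only earlier trajectories, so $\Delta_j=0$. Otherwise $\tau\le t<T$, so $\tau=\tau_0+1$ and the last state recorded in $\F_{j-\tau}$ is $X_{i,t-\tau_0}$. The Markov property and Assumption~\ref{a:mix} then give $\E\Delta_j\le M^{-3}$. By Markov's inequality, $N^{-1}\sum_j\Delta_j\le N^{-1/2}$ except with probability $M^{-5/2}$.

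Now fix $k,l$, and take $Y_j=\bxi_{G_k,j}(\bxi_{G_l,j}-\gamma\bU'_{G_l,j})\T$ with the Frobenius norm. By \eqref{eq:features}, $\|Y_j\|_F\le2L$. Given $\F_{j-1}$ and $X_j$, the law of $(A_j,X_j')$ depends only on $X_j$. Hence $\E(Y_j\mid\F_{j-1},X_j)=g(X_j)$ for a function with $\|g\|_F\le2L$, and
\[
\|\E(Y_j\mid\F_{j-\tau})-\E Y_j\|_F=\|\E\{g(X_j)\mid\F_{j-\tau}\}-\E g(X_j)\|_F\le4L\Delta_j .
\]
Together with Lemma~\ref{l:lag}, this gives
\[
\big\|(\hSig-\Sig)_{G_k,G_l}\big\|_F\le8L\sqrt{\frac{7\tau\log M}{N}}+\frac{4L}{N}\sum_j\Delta_j
\]
except with probability $2M^{-7}$. The bounds on $\tau$ and $\sum_j\Delta_j$ give the stated rate.

There are $2d+1\le M^2$ groups and at most $M^4$ pairs of groups. The total failure probability is therefore at most $2(M^2+M^4)M^{-7}+M^{-5/2}\le1/M$.
\end{proof}

\section{Proofs of Results in Section \ref{sec:bounds}}

\subsection{Proof of Theorem \ref{t:coef}}

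\begin{proof}
Work on the event of Lemma~\ref{l:event}. Since $\bth^*$ is feasible and $\widehat\bth$ is a minimizer,
\[
\sum_{k\notin S\cup\{0\}}\|\kap_{G_k}\|_2\le\sum_{k\in S}\big(\|\bth^*_{G_k}\|_2-\|\widehat\bth_{G_k}\|_2\big)\le\sum_{k\in S}\|\kap_{G_k}\|_2 .
\]
Thus $\kap\in\mathbb C$. As $|S\cup\{0\}|\le3d_0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cone}
\|\kap\|_{2,1}\le2\sqrt{3d_0}\,\|\kap\|_2 .
\end{equation}
Apply $a(a-a')\ge(a^2-a'^2)/2$ with $a=\delta\T\bxi_j$ and $a'=\gamma\delta\T\bu_j$, take expectations and average over $j$. This shows that $\delta\T\Sig\delta\ge\delta\T\Lambda\delta/(2T)$ for every $\delta$. Moreover, $\|(\hSig\kap)_{G_k}\|_2\le2\lambda$ for all $k$, because both $\widehat\bth$ and $\bth^*$ satisfy \eqref{eq:dantzig}. Assumption~\ref{a:re} and \eqref{eq:cone} now yield
\begin{align*}
\frac{\bar c}{2}\|\kap\|_2^2\le\kap\T\hSig\kap+\kap\T(\Sig-\hSig)\kap
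&\le2\lambda\|\kap\|_{2,1}+\eta\|\kap\|_{2,1}^2\\
&\le4\sqrt{3d_0}\,\lambda\|\kap\|_2+12d_0\eta\|\kap\|_2^2 .
\end{align*}
For $c_0$ small enough, \eqref{eq:growth} gives $12d_0\eta\le\bar c/4$. Hence $\|\kap\|_2\le16\sqrt{3d_0}\,\lambda/\bar c$. Part (i) follows from \eqref{eq:cone} and the fact that each group has at most $L$ entries.

In part (ii), $L^{-m}\asymp(NL)^{-1/2}$, so $d_0L^{-m}\lesssim\log M/\sqrt N$. Thus \eqref{eq:lambda} holds for $c_2$ large enough, and part (i) applies.
\end{proof}

\subsection{Proof of Theorem \ref{t:value}}

\begin{proof}
By \eqref{eq:features}, there is a constant $C$ such that
\[
|\widehat V^\pi(x)-V^\pi(x)|\le\sum_{k=0}^{2d}|\bU_{G_k}(x)\T\kap_{G_k}|+Cd_0L^{-m}.
\]
The $k$th summand is at most $\sqrt L\|\kap_{G_k}\|_2$. If the marginal densities are bounded, its mean under $\mathbb G$ is $\lesssim\|\kap_{G_k}\|_2$. This is immediate for $k=0$, and for $k\ge1$ it follows from $\pi\le1$, the Cauchy--Schwarz inequality and \eqref{eq:gram}. Both claims now follow from $\|\kap\|_{2,1}\lesssim d_0\sqrt L\log M/\sqrt N$ and $d_0L^{-m}\lesssim\log M/\sqrt N$.
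\end{proof}

\subsection{Proof of Theorem \ref{t:screen}}

\begin{proof}
Work on the event of Theorem~\ref{t:coef}, and let $s\notin\widehat{\mathcal K}$. For both actions, $\|\bbeta^*_{s,a}\|_2\le h+\|\kap\|_2$. By \eqref{eq:basis} and \eqref{eq:growth}, there are constants $C,C'$ such that
\[
\sup_z|q_{s,a}(z)|\le\sqrt L\,(h+\|\kap\|_2)+CL^{-m}\le\sqrt{v/8}+C'c_0 .
\]
For $c_0$ small enough, this is less than $\sqrt v$, so $s\notin\mathcal K$.
\end{proof}

\end{document}
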